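\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title[Optimal size of associative memories]{A Phase Transition in the Optimal Size of Associative Memories for Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nearest neighbor search can be accelerated by splitting the database into $q$ classes of $k$ patterns and letting an associative memory select the class to be searched. We ask how many bits such a memory needs when the learning rule, the retrieval rule and the allocation of patterns to classes are all arbitrary. We consider random sparse and dense patterns, with $k$ and $q$ polynomial in the dimension. We determine the answer, including its leading constant, for class sizes up to the square of an effective dimension, and for all class sizes when there are enough classes. The answer has a phase transition. With few classes, a clipped second order Hebbian memory is optimal among all data structures. Beyond an explicit threshold it is beaten by hashing followed by first order memories, and this combination is optimal. The best possible allocation amounts to replacing $q$ by an explicit power of $q$. The lower bound rests on a resampling identity, which shows that a smaller memory would cover the database by too few small half-spaces.
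\end{abstract}

\maketitle

\section{Introduction}

Exhaustive nearest neighbor search compares a query with every pattern of a database. Many faster methods divide the database into classes and keep a short summary that tells which class is worth searching. Gripon, L\"owe and Vermet \cite{GLV} use one Hebbian matrix per class as the summary. For $q$ classes of $k$ random patterns in dimension $d$, they show that this works when $d\ll k\ll d^2$ and $q$ is not too large. They suggest scores of higher order, hierarchical partitions and better allocations as possible improvements. In this paper we ask how small the summary can be made by these or by any other means.

Let $x^1,\dots,x^n$, $n=kq$, be independent patterns with $d$ i.i.d.\ coordinates of law $\pi$. Fix $\alpha\in(0,1)$. A \emph{noisy copy} of a pattern keeps each coordinate independently with probability $\alpha$, and otherwise redraws it from $\pi$. The query $x^0$ is a noisy copy of $x^J$, where $J$ is uniform on $\{1,\dots,n\}$. We treat the two scenarios of \cite{GLV}, and attach to each an effective dimension $D$ and a contraction rate $\theta$.
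\begin{itemize}
\item \emph{Sparse patterns.} The coordinates lie in $\{0,1\}$ and $\pi(1)=c/d$, where $c\to\infty$ and $c\le d^{\zeta}$ for a fixed $\zeta<1$. Here $D=d/c$ and $\theta=\alpha$.
\item \emph{Dense patterns.} The coordinates are uniform on $\{-1,1\}$. Here $D=d$ and $\theta=\alpha^2$.
\end{itemize}
Throughout, $d\to\infty$ and
\[
k=D^{\kappa+o(1)},\qquad q=D^{\gamma+o(1)}
\]
for fixed $\kappa,\gamma>0$. With high probability $x^J$ is then the pattern having the largest overlap with $x^0$.

A \emph{memory of size $B$} consists of an arbitrary map from databases to strings of $B$ bits, and an arbitrary map from such a string and a query to $\{1,\dots,q\}$. Both maps may be randomized. The memory errs if its output is not the class of $x^J$. Every class has exactly $k$ elements. The classes are either \emph{prescribed} before the patterns are drawn, or \emph{free}, that is, chosen as an arbitrary function of the database. We put $\xi=0$ in the first case, $\xi=1$ in the second, and
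\[
\tg=(1-\xi\theta)\gamma .
\]
Let $B_\eta$ be the least size of a memory with error probability at most $\eta$. We say that the \emph{optimal rate} is $b$ if the lower and upper limits of $B_\eta/(n\log_2D)$, as $d\to\infty$, both tend to $b$ as $\eta\to0$.

Our main result (Theorems \ref{sparse} and \ref{dense}) is that in both scenarios the optimal rate is
\begin{equation}\label{rate}
b=\min\left\{\frac{\tg}{\theta^2},\ \frac{\tg+(1-\theta)(\kappa-1)_+}{\theta}\right\},
\end{equation}
provided that $\kappa\le2$ or $\tg\ge\theta(\kappa-1)$.

To read this formula, take prescribed classes and $1<\kappa<2$. As long as $q\le(k/D)^\theta$, one second order memory per class is optimal, once its synapses are suitably diluted and clipped. It uses $\theta^{-2}\log_2q$ bits per pattern. For larger $q$ it is better to hash each class into groups of about $D$ patterns and to give each group a first order memory, and no other design improves on this rate. An optimal allocation replaces $q$ by $q^{1-\theta}$ in both phases.

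Section 3 proves the lower bound and describes a two stage memory, for both scenarios at once. Sections 4 and 5 build the components of this memory for sparse and dense patterns.

\section{Related work}

Selecting a class by an associative memory was proposed in \cite{YGJJ} and analyzed in \cite{GLV}. Summaries given by a single vector are studied in \cite{IFG}, and summaries given by distance-sensitive Bloom filters in \cite{ECS}. These works analyze particular rules. The cell-probe and hashing lower bounds of \cite{PTW,ALRW} concern random instances like ours, but they restrict the number of probes or the form of the data structure.

Without noise the problem is understood. Retrieving one of $q$ labels, or testing membership with false positive rate $1/q$, costs about $\log_2q$ bits per key \cite{CFG,DP}; see \cite{GL} for general error criteria. Filters that tolerate noise were introduced in \cite{KM}. Isoperimetric lower bounds for filters that accept whole neighborhoods of the stored points appear in \cite{GPSS,BHK}. Recognition from separately compressed patterns is treated in \cite{WO}. For our problem, the standard argument by the strong data processing inequality \cite{AG} gives the rate $\tg/\theta$, whatever the class size. We know of no better published lower bound. By \eqref{rate}, it is sharp only for $\kappa\le1$.

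Our constructions are assembled from known ideas: clipped memories \cite{WBL,GB}, compression of sparse synaptic arrays \cite{KPS}, min-wise hashing \cite{Br}, and hashing by the largest Gaussian projection (see \cite{ALRW}).

The lower bound is the main new step. It starts from the hybrid vectors used to tensorize data processing inequalities. The principle that a small entropy deficit forces a mixture of product measures has close relatives in \cite{Au,ELS}, and the pairing of a forward and a backward martingale goes back to \cite{LZ}. What we need is a version with exact constants that also counts the components of the mixture.

\section{Search problems with arbitrary memories}

In this section we write the alphabet as $\{0,1\}$ in both scenarios, with $\pi(0)\ge1/2$. Let $P=\pi^{\otimes d}$ and $\Lambda=\log D$, with natural logarithms. We write $\nu(\phi)$ for $\int\phi\,d\nu$, and $\KL(\nu)$ for the relative entropy of $\nu$ with respect to $\pi$ or $P$. The noise kernel, on one coordinate or on all of them, is $T=T_\alpha$.

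\begin{theorem}\label{lower}
Let $\kappa,\gamma>0$ be arbitrary, let $b$ be given by \eqref{rate}, and let $b'<b$. There is $\eta>0$ such that $B_\eta\ge b'n\log_2D$ for all large $d$.
\end{theorem}

We prepare the proof with three lemmas. For a law $\nu$ on one coordinate,
\begin{equation}\label{sdpi}
\Delta(\nu):=\theta\KL(\nu)-\KL(\nu T)\ge0 .
\end{equation}
For sparse patterns this is the convexity of relative entropy. For dense patterns it holds because a sign with mean $u$ has relative entropy $\sum_{j\ge1}u^{2j}/(2j(2j-1))$. The variational formula $\log\pi(e^\phi)=\max_\nu(\nu(\phi)-\KL(\nu))$ turns \eqref{sdpi} into
\begin{equation}\label{dual}
\pi(e^\phi)=1\quad\Longrightarrow\quad\pi(e^{T\phi/\theta})\le1 .
\end{equation}

Now let $\nu$ be any law on $\{0,1\}^d$, let $X\sim\nu$, and let $Y$ be a noisy copy of $X$. We generate a vector $W$ from $X$, one coordinate at a time. Suppose $W_{<i}$ has been generated. Let $\nu_i$ be the conditional law of $X_i$ given $(Y_{<i},X_{>i})$, evaluated at the point $(W_{<i},X_{>i})$. Draw $W_i$ from $\nu_iT$ with fresh randomness. In particular, $W_i$ is drawn without looking at $X_i$. Put
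\[
\Gamma=\sum_{i=1}^d\Delta(\nu_i)\ge0 .
\]

\begin{lemma}\label{sweep}
The law of $W$ is $\nu T$. The conditional law of $X_i$ given $(W,X_{>i})$ is $\nu_i$. Moreover,
\begin{equation}\label{identity}
\theta\KL(\nu)=\KL(\nu T)+(1-\theta)I(X;W)+\E\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
By induction on $i$, the vector $(W_{\le i},X_{>i})$ has the law of $(Y_{\le i},X_{>i})$. This proves the first claim, and shows that $X_i$ has conditional law $\nu_i$ given $(W_{<i},X_{>i})$. The second claim follows, because $W_{\ge i}$ is a function of $(W_{<i},X_{>i})$ and of fresh randomness.

Let $A=\sum_i\E\KL(\nu_i)$ and $A'=\sum_i\E\KL(\nu_iT)$. By the chain rule, passing from $(Y_{<i},X_{\ge i})$ to $(Y_{\le i},X_{>i})$ lowers the relative entropy by $\E[\KL(\nu_i)-\KL(\nu_iT)]$. Hence
\[
A-A'=\KL(\nu)-\KL(\nu T).
\]
The chain rule for the law of $W$ given $X$ yields
\[
A'=I(X;W)+\KL(\nu T).
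\]
Substituting both into $\E\Gamma=\theta(A-A')-(1-\theta)A'$ gives \eqref{identity}.
\end{proof}

The next lemma lets us discard small weights for sparse patterns. It is the reason why their effective dimension is $d/c$.

\begin{lemma}\label{small}
Consider the sparse scenario, and let $\delta>0$. There is $\vep=\vep(\alpha,\delta)>0$ such that, on one coordinate,
\[
\nu(T\phi)\le(1+\delta)\frac{\theta}{1-\theta}\Delta(\nu)
\]
for all laws $\nu$ and all $\phi$ with $\pi(e^\phi)=1$ and $\max|\phi|\le\vep$.
\end{lemma}

\begin{proof}
Write $\nu(1)=(1+r)\pi(1)$ and $f(r)=\KL(\nu)$, so that $\Delta=\alpha f(r)-f(\alpha r)$. We have $f(0)=f'(0)=0$ and $f''(r)=\pi(1)^2/v(r)$, where $v(r)=\nu(0)\nu(1)$. Since $v$ is concave and nonnegative, $v(\alpha r)\ge\alpha v(r)$. Thus $\Delta$ is convex in $r$.

As $r\to0$, uniformly in $\pi(1)\le1/2$,
\[
f(r)=(1+O(|r|))\frac{\pi(1)r^2}{2\pi(0)} .
\]
So there is $r_0=r_0(\alpha,\delta)>0$ such that, for $|r|\le r_0$,
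\[
f(\alpha r)\le(1+\delta)\frac{\alpha}{1-\alpha}\Delta
\quad\text{and}\quad
\Delta\ge\tfrac14\alpha(1-\alpha)\pi(1)r^2 .
\]
The variational formula gives $\nu(T\phi)\le f(\alpha r)$, which settles this range. For $|r|>r_0$, convexity gives $\Delta\ge\frac14\alpha(1-\alpha)\pi(1)r_0|r|$. On the other hand, since $\pi(\phi)\le0$,
\[
\nu(T\phi)=\pi(\phi)+\alpha r\pi(1)(\phi(1)-\phi(0))\le2\vep\alpha\pi(1)|r| .
\]
It suffices to take $\vep=\alpha r_0/8$.
\end{proof}

We now show that any evidence that $W$ is atypical can be converted into an \emph{affine} score for $X$, with a gain of a factor $1/\theta$.

\begin{lemma}\label{score}
Let $\nu,X,W,\Gamma$ be as in Lemma \ref{sweep}, and let $\delta>0$ and $\tau\ge1$. Let $\rho$ be a law on $\{0,1\}^d$ with $\rho\ge P/2$ and $\rho(y_i\mid y_{<i})\le e^\tau\pi(y_i)$ for all $i$ and $y$. Put $V=12\tau(\KL(\nu)+1)$. There are affine functions $s_w$, $w\in\{0,1\}^d$, with $P(e^{s_w})\le1$, such that
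\begin{enumerate}
\item the expected number of coordinates on which $s_W$ depends is at most $C(\alpha,\delta)DV$,
\item for a random variable $R$ with $\E R^2\le4V$,
\[
(1-e^{-\tau})\log\frac{\rho(W)}{P(W)}
\le\theta s_W(X)+(1+\delta)\frac{\theta}{1-\theta}\Gamma+R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define functions of one coordinate, depending on $W_{<i}$, by
\[
r_i=\frac{\rho(\,\cdot\mid W_{<i})}{\pi},\qquad
\phi_i=\log\big((1-e^{-\tau})r_i+e^{-\tau}\big).
\]
Then $\pi(e^{\phi_i})=1$ and $|\phi_i|\le\min\{|\log r_i|,\tau\}$. By concavity of the logarithm,
\begin{equation}\label{evidence}
\sum_i\phi_i(W_i)\ge(1-e^{-\tau})\log\frac{\rho(W)}{P(W)} .
\end{equation}

We first bound the quadratic variation. For real $u$ we have $\min\{u^2,\tau^2\}\le3\tau(u-1+e^{-u})$. Therefore, for laws $\sigma$ and $\sigma'>0$,
\[
\sigma\big(\min\{\log^2(\sigma/\sigma'),\tau^2\}\big)\le3\tau\KL(\sigma\|\sigma').
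\]
Let $\sigma$ be the law of $W_i$ given $W_{<i}$. Then $\log r_i=\log(\sigma/\pi)-\log(\sigma/\rho(\,\cdot\mid W_{<i}))$. Applying the last inequality to both terms, and summing by the chain rule, we get
\begin{equation}\label{variation}
\sum_i\E\phi_i(W_i)^2\le6\tau\big(\KL(\nu T)+\KL(\nu T\|\rho)\big)\le V .
\end{equation}
Here we used $\rho\ge P/2$ and $\KL(\nu T)\le\KL(\nu)$.

For dense patterns let $\mathcal I=\{1,\dots,d\}$. For sparse patterns let $\mathcal I=\{i:\max|\phi_i|>\vep\}$, with $\vep$ from Lemma \ref{small}. Set
\[
s_W(x)=\frac1\theta\sum_{i\in\mathcal I}(T\phi_i)(x_i).
\]
This function is affine, and $P(e^{s_W})\le1$ by \eqref{dual}. Claim (1) is trivial for dense patterns. For sparse patterns, $W_i$ takes each value with probability at least $(1-\alpha)/D$ given $W_{<i}$. So \eqref{variation} gives $\E|\mathcal I|\le DV/((1-\alpha)\vep^2)$.

For (2), put $m_i=\nu_i(T\phi_i)$, which is a function of $(W_{<i},X_{>i})$, and let
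\[
R=\sum_{i=1}^d\big(\phi_i(W_i)-m_i\big)-\sum_{i\in\mathcal I}\big((T\phi_i)(X_i)-m_i\big).
\]
The first sum consists of martingale differences for the filtration generated by $(X,W_{\le i})$. By Lemma \ref{sweep}, the second consists of martingale differences for the backward filtration generated by $(W,X_{\ge i})$. Jensen's inequality gives $\E(T\phi_i)(X_i)^2\le\E\phi_i(W_i)^2$. Thus each sum has second moment at most $V$, and $\E R^2\le4V$. Finally,
\[
\sum_i\phi_i(W_i)=\theta s_W(X)+\sum_{i\notin\mathcal I}m_i+R .
\]
Lemma \ref{small} and \eqref{evidence} now give (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix a small $\delta>0$. Constants in $O(\cdot)$ depend only on $\alpha,\kappa,\gamma$, and $\eta$ will be chosen small in terms of $\delta$. Consider a memory with error at most $\eta$. By averaging we may take the memory and the allocation to be deterministic. We may also assume $B\le bn\log_2D$.

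\smallskip
\emph{Step 1: the information in the memory.} Let $M$ be the stored string, $X=x^J$, and let $Z$ be the pair formed by $M$ and the class of $x^J$. Let $\nu_z$ be the law of $X$ given $Z=z$. Since the patterns are independent,
\[
I(X;M,J)=\frac1n\sum_\mu I(x^\mu;M)\le\frac{B\log2}{n}.
\]
For prescribed classes $Z$ is a function of $(M,J)$. For free classes $I(X;Z)\le I(X;M)+\log q$. In both cases
\begin{equation}\label{cost}
\E\KL(\nu_Z)=I(X;Z)\le\frac{B\log2}{n}+\xi\log q=O(\Lambda).
\end{equation}
For $z=(m,j)$, let $A_z$ be the set of queries on which the string $m$ produces the answer $j$. The class of $x^J$ is uniform given $M$. Hence $\E P(A_Z)=1/q$, whereas $\P(x^0\notin A_Z)\le\eta$.

\smallskip
\emph{Step 2: smoothing the decision regions.} Put $\alpha'=\alpha+\delta<1$ and $\beta=\alpha/\alpha'$. Let $T'$ and $\theta'=\theta+O(\delta)$ be the kernel and the contraction rate for $\alpha'$. We may generate $x^0$ by applying first $T'$ to $X$, with result $Y'$, and then $T_\beta$. Put
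\[
g_z=1-T_\beta1_{A_z},\qquad \lambda=(\gamma-\delta)\Lambda,
\]
and let $F_z$ be the function
\[
\lambda\,\frac{\log(2g_z)}{\log(2\sqrt\eta)}
\]
truncated to $[0,\lambda]$. It vanishes where $g_z\ge1/2$, so $P(F_z>0)\le2P(A_z)$. It equals $\lambda$ where $g_z\le\sqrt\eta$. As $\E g_Z(Y')\le\eta$, we have $F_Z(Y')=\lambda$ with probability at least $1-\sqrt\eta$.

Since $\E[P(e^{F_Z})-1]\le2e^\lambda/q\to0$, the event $P(e^{F_Z})>2$ has probability $o(1)$. For such $z$ replace $F_z$ by $0$. Now let $\rho_z=e^{F_z}P/P(e^{F_z})$. Then $\rho_z\ge P/2$, and for $\eta\le\delta^2$ and large $d$,
\begin{equation}\label{large}
\P\Big(\log\frac{\rho_Z(Y')}{P(Y')}\ge\lambda-\log2\Big)\ge1-2\delta .
\end{equation}
In particular, by the variational formula,
\begin{equation}\label{output}
\E\KL(\nu_ZT')\ge\E\log\frac{\rho_Z(Y')}{P(Y')}\ge(\gamma-O(\delta))\Lambda .
\end{equation}

On one coordinate, $T_\beta(1,\cdot)\ge(1-\beta)\pi\ge\frac{1-\beta}2T_\beta(0,\cdot)$. So changing one coordinate from $0$ to $1$ increases $F_z$ by at most
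\[
\tau_0=\lambda\,\frac{\log(2/(1-\beta))}{\log(1/(2\sqrt\eta))}.
\]
It follows that
\[
\frac{\rho_z(1\mid y_{<i})}{\pi(1)}\le e^{\tau_0}\frac{\rho_z(0\mid y_{<i})}{\pi(0)}\le2e^{\tau_0}.
\]
We fix $\eta$ so small that $\tau_0\le\delta^3\Lambda/2$. For large $d$, every $\rho_z$ then satisfies the hypotheses of Lemma \ref{score} with $\tau=\delta^3\Lambda$.

\smallskip
\emph{Step 3: the affine score is large.} Given $Z=z$, generate $W$ from $X$ as above, for the law $\nu_z$ and the kernel $T'$. Let $s_{z,w}$ be the functions of Lemma \ref{score}, and put $S=s_{Z,W}(X)$. The pair $(Z,W)$ has the law of $(Z,Y')$. By \eqref{cost}, $\E R^2=O(\delta^3\Lambda^2)$, so $\P(R>\delta\Lambda)=O(\delta)$. With \eqref{large}, this shows that with probability $1-O(\delta)$,
\begin{equation}\label{S}
S+\frac{1+\delta}{1-\theta'}\,\Gamma\ge\frac{\gamma-3\delta}{\theta'}\Lambda .
\end{equation}
Call $(z,w)$ \emph{short} if $s_{z,w}$ depends on at most $D\Lambda^3$ coordinates. By Lemma \ref{score}(1) and Markov's inequality, $(Z,W)$ is short with probability $1-o(1)$.

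\smallskip
\emph{Step 4: few half-spaces cannot cover a class.} Let
\[
\iota(z,x,w)=\log\frac{\P(W=w\mid Z=z,X=x)}{\P(W=w\mid Z=z)},
\]
and write $\iota$ for $\iota(Z,X,W)$. Let $0\le\ell\le(\kappa-1-\delta)\Lambda$ and $t=\ell+\delta\Lambda+\xi\log q$. We claim that
\begin{equation}\label{cover}
\P(\iota\le\ell,\ S\ge t)\to0 .
\end{equation}

For each $z$ draw $N=\lceil e^\ell\rceil$ independent samples $w$ from $\P(W\in\cdot\mid Z=z)$, independently of everything else. Let $U_z$ be the union of the half-spaces $\{s_{z,w}\ge t\}$ over those samples for which $(z,w)$ is short. Each of these half-spaces has $P$-measure at most $e^{-t}$.

Given $(z,x)$, let $G$ be the set of $w$ such that $(z,w)$ is short, $\iota(z,x,w)\le\ell$ and $s_{z,w}(x)\ge t$. Let $u=\P(W\in G\mid Z=z,X=x)$. Each sample falls in $G$ with probability at least $e^{-\ell}u$. So $x\in U_z$ with probability at least $1-e^{-u}\ge u/2$. It therefore suffices to prove that $\P(X\in U_Z)\to0$.

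We use the relative deviation bound of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. Suppose a family of sets induces at most $\mathcal S$ subsets on any $2h$ points. Then, with probability at least $1-1/h$, every set $H$ of the family contains at most $2hP(H)+4\log(4h\mathcal S)$ of $h$ independent samples from $P$. For half-spaces depending on at most $D\Lambda^3$ coordinates, and $h\le n$, Sauer's lemma gives $\log\mathcal S=O(D\Lambda^3\log(dn))=D^{1+o(1)}$.

Apply this to the class of $x^J$ if the classes are prescribed, and to the whole database if they are free. Thus $h=kq^\xi$. Given the database and $Z$, the pattern $X$ is uniform among the $k$ members of its class. Hence
\[
\P(X\in U_Z)\le\frac1k+N\Big(2q^\xi e^{-t}+\frac{D^{1+o(1)}}k\Big)\le\frac1k+D^{-\delta+o(1)},
\]
which proves \eqref{cover}.

\smallskip
\emph{Step 5: conclusion.} Apply \eqref{cover} to the finitely many admissible $\ell\in\{0,\delta\Lambda,2\delta\Lambda,\dots\}$. With probability $1-o(1)$,
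\[
\iota_+\ge\min\{S-\xi\log q,\ (\kappa-1)_+\Lambda\}-2\delta\Lambda .
\]
Indeed, if this fails, then rounding $\iota_+$ up to a multiple of $\delta\Lambda$ gives an admissible $\ell$ for which the event in \eqref{cover} occurs.

Combine this with \eqref{S}, and note that $\gamma/\theta-\xi\gamma=\tg/\theta$. With probability $1-O(\delta)$,
\[
\iota_++\frac{1+\delta}{1-\theta'}\,\Gamma\ge\big(\min\{\tg/\theta,(\kappa-1)_+\}-O(\delta)\big)\Lambda .
\]
The left side is nonnegative, so a bound of the same form holds for its expectation. Since $\E e^{-\iota}\le1$, we have $\E\iota_+\le I(X;W\mid Z)+1$. Averaging \eqref{identity} over $Z$ and using \eqref{output}, we obtain
\[
\theta'\,\E\KL(\nu_Z)\ge\big(\gamma+(1-\theta)\min\{\tg/\theta,(\kappa-1)_+\}-O(\delta)\big)\Lambda .
\]
By \eqref{cost},
\[
\frac{B}{n\log_2D}\ge\frac{\tg+(1-\theta)\min\{\tg/\theta,(\kappa-1)_+\}}{\theta}-O(\delta)=b-O(\delta).
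\]
As $\delta$ was arbitrary, the theorem follows.
\end{proof}

We turn to upper bounds. A \emph{filter} stores a group of random patterns and then accepts or rejects queries. We need two components, each using only half of the coordinates. Probabilities are taken over the patterns and the query, and $d$ is large.

\begin{itemize}
\item[(F)] Let $p\ge1$ be an integer, $k'=D^{\kappa'+o(1)}$ with $0<\kappa'<p$, and $\sigma,\delta>0$. There is a filter for $k'$ patterns, of size at most $(1+\delta)\theta^{-p}\sigma k'\log_2D$, with the following properties. It accepts a noisy copy of any given stored pattern with probability at least $1-\delta$. It accepts an independent pattern with probability at most $D^{-\sigma}$.
\item[(H)] Let $\omega,\delta>0$. There is a partial map $a$ from patterns to addresses of $O(\Lambda)$ bits, such that $\P(a(x)=u)\le D^{-\omega+\delta}$ for every $u$. There are also lists of addresses $\mathcal L(y)$ such that, for a noisy copy $y$ of $x$,
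\[
\E|\mathcal L(y)|\le D^{(1-\theta)\omega+\delta},\qquad\P(a(x)\in\mathcal L(y))\ge1-\delta .
\]
\end{itemize}

\begin{theorem}\label{upper}
Assume {\rm(F)} and {\rm(H)}. For every integer $p\ge1$ and every $\eta>0$,
\[
\limsup_{d\to\infty}\frac{B_\eta}{n\log_2D}\le b_p:=\frac{\tg+(1-\theta)(\kappa-p)_+}{\theta^p}.
\]
\end{theorem}

\begin{proof}
Fix a small $\delta>0$ and put
\[
\kappa'=\min\{\kappa,p\}-\delta,\qquad k'=\lceil D^{\kappa'}\rceil,\qquad\omega=\kappa+\xi\gamma-\kappa',
\]
\[
\sigma=(1-\xi)\gamma+(1-\theta)\omega+4\delta=\tg+(1-\theta)(\kappa-\kappa')+4\delta .
\]
By a \emph{pool} we mean a class if the classes are prescribed, and the whole database if they are free.

Sort each pool by the addresses of (H), computed on the first half of the coordinates. Break ties by index and put patterns without an address last. In the free case, cut the sorted list into $q$ consecutive classes. Cut each class into $\lceil k/k'\rceil$ consecutive groups of nearly equal size, and pad each group to size $k'$ with independent random patterns. For each group, store its range of addresses and a filter from (F) on the second half of the coordinates. There are $(1+o(1))n/k'$ groups, so the total size is at most $(b_p+O(\delta))n\log_2D$.

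Given $x^0$, poll all groups whose range meets $\mathcal L(x^0)$, and return the class of the first one that accepts. The group of $x^J$ is polled and accepts with probability at least $1-2\delta$.

If $N_u$ patterns of a pool have address $u$, then at most $2+2N_u/k'$ of its ranges contain $u$. All patterns other than $x^J$ are independent of $x^0$. So the expected number of polled groups in a pool is at most
\[
2\E|\mathcal L|+\frac2{k'}\big(1+kq^\xi D^{-\omega+\delta}\E|\mathcal L|\big)\le D^{(1-\theta)\omega+3\delta}.
\]
Grouping and polling depend only on the first halves. Given these and $J$, a wrong group accepts with probability at most $D^{-\sigma}$. There are $q^{1-\xi}$ pools. The error probability is therefore at most $2\delta+D^{-\delta+o(1)}$. Now let $\delta\to0$.
\end{proof}

If $\kappa\le2$, then $b=\min\{b_1,b_2\}$. If $\tg\ge\theta(\kappa-1)$, then $b=b_1$. In both cases, only (F) and (H) remain to be verified. It is enough to do so with $O(\delta)$ in place of $\delta$.

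\section{Search problems with sparse patterns}

\begin{theorem}\label{sparse}
Consider sparse patterns with $k=(d/c)^{\kappa+o(1)}$ and $q=(d/c)^{\gamma+o(1)}$. Let $\tg=\gamma$ for prescribed classes and $\tg=(1-\alpha)\gamma$ for free classes. The optimal rate is
\[
\min\left\{\frac{\tg}{\alpha^2},\ \frac{\tg+(1-\alpha)(\kappa-1)_+}{\alpha}\right\}
\]
whenever
\begin{enumerate}
\item $\kappa\le2$,
\item or $\tg\ge\alpha(\kappa-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Split the available coordinates into a constant number of blocks of equal length, discarding any remainder. Since $c\to\infty$, each block contains a one with probability $1-o(1)$. Fix a large constant $K$ and an integer $s\le D$. In a given block, let $f(x)$ be the position of the first one of $x$ modulo $s$, if there is a one. Let $\mathcal F(y)$ be the set of residues of the positions of the first $K$ ones of $y$, or of all its ones if there are fewer. For every residue $u$, and a noisy copy $y$ of $x$,
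\begin{equation}\label{residue}
\P(f(x)=u)\le\frac2s,\qquad\P(u\in\mathcal F(y))\le\frac{2K}s,
\end{equation}
\begin{equation}\label{survive}
\P(f(x)\in\mathcal F(y))\ge\alpha-\frac1K-o(1).
\end{equation}
To see \eqref{residue}, extend the block indefinitely. The gaps between ones are independent geometric variables with parameter $1/D$. Each falls in a given residue class with probability at most $D^{-1}/(1-(1-1/D)^s)\le2/s$. For \eqref{survive}, the first one of $x$ is kept with probability $\alpha$, and the expected number of ones of $y$ before it is at most $1$.

\smallskip
\emph{Proof of {\rm(F)}.} Take $r$ sets of $p$ blocks, with $r$ a large constant. Put
\[
r'=\lceil(1-\delta)\alpha^pr\rceil,\qquad\vep=(1+\delta)\sigma/r',\qquad s=\lceil(k'D^\vep)^{1/p}\rceil .
\]
For $r$ large we have $\kappa'+\vep<p$, so $s\le D$. To each set of blocks attach a binary array with $s^p$ entries. Every stored pattern $x$ switches on the entry $(f_1(x),\dots,f_p(x))$, if it is defined. The array \emph{fires} on $y$ if some entry in $\mathcal F_1(y)\times\dots\times\mathcal F_p(y)$ is on. The filter accepts if at least $r'$ arrays fire.

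The arrays fire independently, since they use disjoint coordinates. On a noisy copy of a stored pattern, each fires with probability at least $(1-\delta/2)\alpha^p$, by \eqref{survive} with $K$ large. So the filter accepts with probability at least $1-\delta$ for $r$ large. On an independent pattern, each fires with probability at most $k'(2K/s)^p=O(D^{-\vep})$. The filter then accepts with probability $O(D^{-\vep r'})$, which is below $D^{-\sigma}$.

An array has at most $k'$ ones, so it can be stored in $\lceil k'\log_2(es^p/k')\rceil$ bits. The total is $(r\vep+o(1))k'\log_2D$, and $r\vep\le(1+O(\delta))\alpha^{-p}\sigma$.

\smallskip
\emph{Proof of {\rm(H)}.} Take $r>\omega$ blocks and $s=\lceil D^{\omega/r}\rceil$. Let $a(x)=(f_1(x),\dots,f_r(x))$. By \eqref{residue}, each address has probability $O(D^{-\omega})$. Let $\mathcal L(y)$ consist of the words $u$ with $u_j\in\mathcal F_j(y)$ for at least $(\alpha-\delta)r$ indices $j$. Its size is at most
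\[
2^rK^rs^{(1-\alpha+\delta)r}=O(D^{(1-\alpha+\delta)\omega}).
\]
By \eqref{survive}, it contains $a(x)$ with probability at least $1-\delta$ when $K$ and $r$ are large.

Theorems \ref{lower} and \ref{upper} now give the result.
\end{proof}

\section{Dense, unbiased patterns}

We now write the coordinates as $\pm1$ again.

\begin{theorem}\label{dense}
Consider dense patterns with $k=d^{\kappa+o(1)}$ and $q=d^{\gamma+o(1)}$. Let $\tg=\gamma$ for prescribed classes and $\tg=(1-\alpha^2)\gamma$ for free classes. The optimal rate is
\[
\min\left\{\frac{\tg}{\alpha^4},\ \frac{\tg+(1-\alpha^2)(\kappa-1)_+}{\alpha^2}\right\}
\]
whenever
\begin{enumerate}
\item $\kappa\le2$,
\item or $\tg\ge\alpha^2(\kappa-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of {\rm(F)}.} We first build a filter with false positive probability $e^{-v}$, where $v$ is a large constant depending on $\delta$.

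Let $\varphi$ be the standard Gaussian density, $\bar\Phi$ its upper tail, and $H$ the binary entropy in nats. Put $\beta=\bar\Phi(t)$. As $t\to\infty$, both $H(\beta)$ and $\varphi(t)^2/(2\beta)$ are asymptotic to $\beta t^2/2$. So we can fix a large $t$, and then $\ell$, with
\begin{equation}\label{clip}
H((1+\delta)\beta)\le(1+2\delta)\frac{\varphi(t)^2}{2\beta},\qquad
\ell\,\alpha^{2p}\frac{\varphi(t)^2}{2\beta}=(1+\delta)^2v .
\end{equation}
Let $m=\lceil(k')^{(1-\vep)/p}\rceil$ and $G=\lceil\ell k'/\binom mp\rceil$. Since $\kappa'<p$, for small fixed $\vep>0$ we have $G\to\infty$ and $Gm\le d^{1-\vep'}$ with $\vep'>0$. Take $G$ disjoint blocks of $m$ coordinates. The synapses are the $p$-sets $S$ contained in a block. Their number is $L\sim\ell k'$.

With $\chi_S(x)=\prod_{i\in S}x_i$, store the clipped Hebbian weights
\[
w_S=1\Big\{\sum_{\mu=1}^{k'}\chi_S(x^\mu)>t\sqrt{k'}\Big\},
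\]
and accept $y$ if $\sum_Sw_S\chi_S(y)\ge\sqrt{2v\beta L}$. The sums defining the weights are pairwise independent. So the number of ones is $(\beta+o(1))L$ in probability. If it exceeds $(1+\delta)\beta L$, store the zero array instead. By \eqref{clip}, the storage in nats is at most
\[
LH((1+\delta)\beta)+1\le(1+O(\delta))\alpha^{-2p}vk' .
\]

We use the following central limit theorem. Suppose $a_S\in[0,1]$ and $\sum_Sa_S^2\sim\beta L$. Then, for uniform $y$, the sum $(\beta L)^{-1/2}\sum_Sa_S\chi_S(y)$ is asymptotically standard Gaussian. Indeed, the $G$ blocks contribute independent centered terms to $\sum_Sa_S\chi_S(y)$. By Bonami's inequality \cite[Chapter 9]{OD}, each has fourth moment at most $9^p(L/G)^2$. Thus Lyapunov's condition holds. In particular, an independent query is accepted with probability tending to $\bar\Phi(\sqrt{2v})<e^{-v}$.

Now let $y$ be a noisy copy of $x^1$. Write $w_S=a_S+e_S\chi_S(x^1)$, where $a_S\in\{0,\frac12,1\}$ and $e_S\in\{0,\frac12\}$ are functions of $\sum_{\mu\ge2}\chi_S(x^\mu)$. We have $e_S=\frac12$ exactly when this sum lies in $(t\sqrt{k'}-1,t\sqrt{k'}+1]$. The central and local limit theorems give
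\[
\E a_S^2\to\beta,\qquad\E e_S\sim\varphi(t)/\sqrt{k'} .
\]
The pairs $(a_S,e_S)$ are pairwise independent, and their family is independent of $(x^1,y)$. So the central limit theorem above applies to $\sum_Sa_S\chi_S(y)$.

The rest of the score is $\sum_Se_S\chi_S(z)$, where the $z_i=x^1_iy_i$ are independent with mean $\alpha$. By \eqref{clip}, its mean is asymptotic to
\[
L\alpha^p\varphi(t)/\sqrt{k'}\sim(1+\delta)\sqrt{2v\beta L}.
\]
Terms from different blocks are uncorrelated, so its variance is at most
\[
L\,\E e_S^2+\frac{L^2}{G}(\E e_S)^2=o(L).
\]
Therefore $y$ is rejected with probability tending to $\bar\Phi(\delta\sqrt{2v})$. This is less than $\delta$ for large $v$.

Finally, take $r=\lceil\sigma\log d/((1-3\delta)v)\rceil$ such filters on disjoint coordinates. Accept if at least $(1-2\delta)r$ of them accept. Their decisions are independent. A noisy copy is accepted with probability tending to $1$. An independent pattern is accepted with probability at most $2^re^{-(1-2\delta)vr}\le d^{-\sigma}$, provided $\delta v\ge\log2$. The total size is at most $(1+O(\delta))\alpha^{-2p}\sigma k'\log_2d$ bits.

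\smallskip
\emph{Proof of {\rm(H)}.} Fix a large integer $s$. Take $s$ disjoint sets of $\lfloor\sqrt d\rfloor$ coordinates, and let $g_1,\dots,g_s$ be the sums over these sets, normalized to have variance $1$. Let $f(x)$ be the first index maximizing $g_u(x)$, and let
\[
\mathcal F(y)=\{u:\ g_u(y)\ge\alpha(1-\delta)\sqrt{2\log s}\}.
\]
The pairs $(g_u(x),g_u(y))$ converge to independent Gaussian pairs with correlation $\alpha$. The maximum of $s$ independent standard Gaussians is $(1+o(1))\sqrt{2\log s}$ in probability as $s\to\infty$. So, for $s$ large and then $d$ large,
\[
\P(f(x)=u)=\frac{1+o(1)}s,\qquad\E|\mathcal F(y)|\le s^{1-\alpha^2+2\delta},
\]
and $\P(f(x)\in\mathcal F(y))\ge1-\delta$.

Repeat this $r=\lceil\omega\log d/\log s\rceil$ times on disjoint coordinates, and let $a(x)=(f_1(x),\dots,f_r(x))$. Each address has probability $d^{-\omega+o(1)}$. Let $\mathcal L(y)$ consist of the words $u$ with $u_j\in\mathcal F_j(y)$ for at least $(1-2\delta)r$ indices $j$. It contains $a(x)$ with probability tending to $1$. If $s^\delta\ge2$, then
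\[
\E|\mathcal L(y)|\le2^rs^{(1-\alpha^2+4\delta)r}\le d^{(1-\alpha^2+5\delta)\omega+o(1)} .
\]

Theorems \ref{lower} and \ref{upper} complete the proof.
\end{proof}

The two theorems also determine the space needed by a distance-sensitive filter on random data.

\begin{corollary}
In either scenario, let $k=D^{\kappa+o(1)}$, and assume $\kappa\le2$ or $\gamma\ge\theta(\kappa-1)$. Consider filters for $k$ patterns that accept a noisy copy of a random stored pattern with probability at least $1-\eta$, and an independent pattern with probability at most $D^{-\gamma}$. As $d\to\infty$ and then $\eta\to0$, their least size is
\[
\left(\min\left\{\frac{\gamma}{\theta^2},\ \frac{\gamma+(1-\theta)(\kappa-1)_+}{\theta}\right\}+o(1)\right)k\log_2D .
\]
\end{corollary}

\begin{proof}
One filter for each of $q=\lfloor D^\gamma/\log D\rfloor$ prescribed classes gives a memory with error at most $\eta+o(1)$. So Theorem \ref{lower} gives the lower bound. For the upper bound, keep a single class of the construction in Theorem \ref{upper} with $\xi=0$, and accept if a polled group accepts. An independent pattern is accepted with probability at most $D^{(1-\theta)\omega+3\delta-\sigma}\le D^{-\gamma}$.
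\end{proof}

\begin{rem}
The transition matters at the natural operating point of \cite{GLV}. For dense patterns, their cost $qd^2+kd$ is balanced when $q=k/d$, that is, $\gamma=\kappa-1$ with $1<\kappa<2$. With prescribed classes this point always lies in the hashing phase. With free classes it lies in the second order phase exactly when $\alpha^2\ge1/2$. For example, let $\alpha=1/2$, $k=d^{3/2}$ and $q=d^{1/2}$, with prescribed classes. The second order construction has rate $8$, the data processing bound is $2$, and the optimal rate is $7/2$.
\end{rem}

\section{Conclusion}

We have determined the size of the smallest memory that sends a noisy query to the right class, for polynomially many classes of size up to $D^2$. In this range, higher order scores and deeper hierarchies cannot improve on the better of two explicit constructions, and the gain from choosing the allocation is known exactly. The results are asymptotic and concern storage. We make no claim that the constructions have optimal query time.

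One region remains open, namely $\kappa>2$ together with $\tg<\theta(\kappa-1)$. There we have only shown that the rate lies between $\tg/\theta^2$ and $\min_pb_p$. We conjecture that the upper bound is correct. A proof along the present lines would need a version of Lemma \ref{score} for scores of higher degree.

\end{document}
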